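# On the Exact Error of the Gumbel Approximation for the Gaussian Process of the Cubic Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of the cubic spline that interpolates an empirical distribution function on $N$ equal cells is a density estimator. Muminov and Soatov approximated its standardized deviation by a Gaussian process that degenerates at two points and has no second derivative at the nodes. We find the exact accuracy of the Gumbel law for the squared maximum modulus of this process. The Kolmogorov distance is asymptotic to an explicit constant times $N^{-\kappa}\log^{-3}N$, where $\kappa=(2\sqrt3-3)/4$. The error comes from the midpoints of the cells. We also find the exact law of the maximum over one cell of the limiting periodic process, at nonnegative levels. It gives a corrected approximation with error $N^{-\kappa_*+o(1)}$, where $1/3<\kappa_*<0.45$. For a positive $C^2$ density, sample size $n$ and $N\asymp n^\delta$, the two results hold for the estimator itself when $1/3\le\delta\le0.81$ and $1/3\le\delta\le1/2$, respectively.

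**Keywords:** Spline Density Estimator, Gaussian Process, Maximum Deviation, Rice Formula, Rate of Convergence

## 1. Introduction

This paper concerns the estimator and the Gaussian process studied by Muminov and Soatov [1]. The estimator is a version of the histospline; see [2].

Let $F_n$ be the empirical distribution function of $n$ independent observations with density $f$ on $[0,1]$. Put $h=1/N$, $N\ge2$, and $y_k=F_n(kh)$. Let $S_n$ be the cubic spline with $S_n(kh)=y_k$ and

$$S_n'(0)=(y_1-y_0)/h,\qquad S_n'(1)=(y_N-y_{N-1})/h.$$

We use the variable $t=Nx$, so that the nodes are integers and the cells are $[j,j+1]$. For $z=(z_0,\dots,z_{N-1})$ let $q_N[z](t)=\sum_jE_j(t)z_j$ be the $C^1$ quadratic spline on $[0,N]$ with cell integrals $z_j$ and end values $z_0$, $z_{N-1}$. Then $S_n'(x)=q_N[z](Nx)$ for $z_j=N(y_{j+1}-y_j)$. The objects of [1] are

$$\xi_n=\sqrt{nh}\max_{0\le x\le1}\frac{|S_n'(x)-f(x)|}{\sigma_N(x)\sqrt{f(x)}},\qquad \eta_n(x)=\frac{q_N[Z](Nx)}{\sigma_N(x)},\qquad M_N=\max_{0\le x\le1}|\eta_n(x)|,$$

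where $\sigma_N^2(x)=\sum_jE_j^2(Nx)$ and the $Z_j$ are independent standard normal variables.

In [1] the law of $\xi_n$ is reduced to that of $M_N$, and two obstacles to the study of $M_N$ are pointed out: $\operatorname{Var}\eta_n'$ has zeros, and $\eta_n''$ does not exist at the nodes. We ask how accurate the extreme value approximation for this process really is, and which points limit its accuracy.

Put

$$\sigma=\sqrt3-2,\qquad r=\frac{\sqrt3}2,\qquad \kappa=r-\frac34=0.1160\ldots$$

For $t=\frac12+\tau\in[0,1]$ define

$$p=3t(1-t),\quad V=r+p^2,\quad g=\kappa+\frac{3r\tau^2}V,\quad \lambda=\sqrt{\frac{12g}V},\quad L=\int_0^1\lambda\,dt\approx1.84. \tag{1}$$

The main result (Theorem 6) is that, as $N\to\infty$, uniformly in $x\in\mathbb R$,

$$P\Big(\frac{M_N^2}2-\log\frac{LN}\pi\le x\Big)=e^{-e^{-x}}+\frac{C_1e^{-(1+\kappa)x}e^{-e^{-x}}+o(1)}{N^{\kappa}\log^3N},\qquad C_1=\frac{(\pi/L)^{1+\kappa}}{\pi\kappa r^{3/2}}. \tag{2}$$

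It is deduced from a more accurate approximation (Theorem 5):

$$\sup_{u\ge0}\big|P(M_N\le u)-e^{-N\mu(u)}\big|=N^{-\kappa_*+o(1)}. \tag{3}$$

Here $\mu$ is given by an explicit single integral, and $\kappa_*\in(1/3,\,0.45)$ is determined by the most negative correlation of the limiting periodic process. Theorem 7 carries (2) and (3) over to $\xi_n$ for positive $C^2$ densities, in stated ranges of bandwidths.

Limit theorems for such maxima are the subject of Muminov's papers [3], [4], and the Gumbel limit itself is not claimed here. Konakov, Panov and Piterbarg [5] proved a polynomial upper bound on the error of accompanying laws for projection estimators whose Gaussian process is independent from cell to cell. For stationary processes, power bounds are due to Kratz and Rootzén [6]. The form $(1-\rho)/(1+\rho)$ of our second exponent is the one Rootzén [7] found for stationary sequences.

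On a fixed interval, the exact error of Rice's approximation was found for a class of stationary processes by Piterbarg and by Azaïs, Bardet and Wschebor; see [8]. Taylor, Takemura and Adler [9] bound its exponent for nondegenerate $C^2$ fields. They also announce a Laplace evaluation of the error for finite expansions, which I have not seen and which may overlap with relation (12) below. I know of no earlier exact rate of the type (2) or (3) for a spline estimator.

## 2. Statements and Proofs of the Main Results

Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\Psi=1-\Phi$. The letter $C$ denotes constants, and $\tilde O$ denotes a bound up to a fixed power of $\log N$.

A quadratic spline with node values $m_j$ and cell integrals $z_j$ has the form

$$q(j+t)=(1-t)(1-3t)m_j+t(3t-2)m_{j+1}+6t(1-t)z_j,\qquad 0\le t\le1. \tag{4}$$

It is $C^1$ exactly when, at every inner node,

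$$m_{j-1}+4m_j+m_{j+1}=3(z_{j-1}+z_j). \tag{5}$$

The homogeneous equation has the solutions $\sigma^j$ and $\sigma^{N-j}$. Hence a $C^1$ quadratic spline $d$ on $[0,N]$ with zero cell integrals satisfies

$$|d(t)|\le C\big(|d(0)|\,|\sigma|^t+|d(N)|\,|\sigma|^{N-t}\big). \tag{6}$$

The two zeros found in [1, Theorem 5] equal $h/3$ and $1-h/3$. That theorem leaves open whether there are others.

**Theorem 1.** *The variance of $\eta_n'(x)$ vanishes only at $h/3$ and $1-h/3$. Within distance $h/3$ of either point, every path of $\eta_n$ is symmetric about that point.*

**Proof.** By (4), $q'(1/3)=2(z_0-m_0)$, and similarly at the other end. So the range of $q_N$ consists of all $C^1$ quadratic splines with $q'(1/3)=q'(N-1/3)=0$. A quadratic is symmetric about a zero of its derivative. This gives the symmetry of every $E_j$, and hence of $\eta_n$.

Suppose that $\operatorname{Var}\eta_n'(t/N)=0$. Then there is a number $c$ with $q'(t)=cq(t)$ for all $q$ in the range. Taking $q=1$ gives $c=0$. Now take $q'$ piecewise linear, equal to $-1/2$ at $0$ and $N$ and to $1$ at the other nodes. Its only zeros are $1/3$ and $N-1/3$, so $t$ is one of them. ∎

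We next remove the boundary. Let $Z_j$, $j\in\mathbb Z$, be independent standard normal variables, and put

$$A_j=\sqrt{1-\sigma^2}\sum_{k\ge0}\sigma^kZ_{j-1-k},\qquad B_j=\sqrt{1-\sigma^2}\sum_{k\ge0}\sigma^kZ_{j+k},\qquad m_j=\sqrt{r/2}\,(A_j+B_j).$$

Since $\sqrt{r(1-\sigma^2)/2}=(1-\sigma)/2$ and $\sigma^2+4\sigma+1=0$, these $m_j$ solve (5) with $z=Z$. From now on $q$ is the corresponding spline (4) on $\mathbb R$. Let $X=q/\sqrt{\operatorname{Var}q}$, and let $\rho$ be its correlation function. The law of $X$ is invariant under integer shifts and under $t\mapsto-t$.

**Theorem 2.** *For $s,t\in[0,1]$,*

$$Eq(s)q(t)=r+p(s)p(t)-6\kappa(s-t)^2. \tag{7}$$

*The number $\rho_*=-\min_{s,t}\rho(s,t)$ lies in $(0.38,\,1/2)$, and the minimum is attained in adjacent cells. If a whole cell lies between $s$ and $t$, then $|\rho(s,t)|<\rho_*$.*

**Proof.** Put $D=2Z_0-m_0-m_1$, so that $q(t)=(1-t)m_0+tm_1+p(t)D$ on $[0,1]$. Summing geometric series gives

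$$Em_0^2=r,\qquad Em_0m_1=r-6\kappa,\qquad EDm_0=EDm_1=2\kappa,\qquad ED^2=1.$$

This yields (7). In particular $\operatorname{Var}q=V$, and $\rho>0$ within a cell.

For $x\in[0,1]$, the part of $X(x)$ that involves the $Z_k$ with $k<0$ is $a(x)A_0$. By (4),

$$a(x)=G(x)\sqrt{\frac r{2V(x)}},\qquad G(x)=1-2\sqrt3\,x+3(\sqrt3-1)x^2.$$

The maximum of $G$ is $1$. Its minimum $(1-\sqrt3)/2$ is attained inside the cell, where $V>r$. Therefore

$$-\sin15^\circ<a(x)\le2^{-1/2}.$$

Let $b(x)=EX(x)B_0$. Then $a^2+b^2\le1$, because $A_0$ and $B_0$ are orthonormal. From (7) with $s=0$,

$$b+a=\sqrt{\frac2{rV}}\,(r-6\kappa x^2),\qquad b-a=\sqrt{\frac2{rV}}\;3x(1-rx),$$

so $b\ge|a|$.

Fix $x,y\in[0,1]$. Write $a_1,b_1$ and $a_2,b_2$ for the values at $x$ and $y$, and put $\rho_j=\rho(-x,j+y)$. Split the $Z_k$ into the groups $k<0$, $0\le k<j$ and $k\ge j$. By the shift and reflection symmetries,

$$\rho_0=a_1b_2+a_2b_1,\qquad \rho_j=\sigma^j\rho_0+j\sigma^{j-1}(1-\sigma^2)a_1a_2. \tag{8}$$

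Define $\phi_i\in[0,15^\circ)$ by $\sin\phi_i=\max(-a_i,0)$. Then $\rho_0\ge-\sin(\phi_1+\phi_2)>-1/2$. At $x=y=3/4$ we have $a=-0.2195\ldots$ and $b=0.8825\ldots$, so $\rho_0<-0.38$.

For $j\ge2$, (8) gives $|\rho_j|\le\sigma^2+|\sigma|(1-\sigma^2)<0.33$. For $j=1$ there are three cases.

- If $a_1,a_2\ge0$, then $2a_1a_2\le\rho_0\le1$, so $\sigma\le\rho_1\le(1+2\sigma-\sigma^2)/2<0.2$.
- If $a_1,a_2\le0$, then $0\le\rho_1\le|\sigma|/2+\sin^215^\circ<0.21$.
- If $a_1a_2<0$, then $|\rho_0|\le2^{-1/2}$, so $|\rho_1|\le2^{-1/2}\big(|\sigma|+(1-\sigma^2)\sin15^\circ\big)<0.36$. ∎

The exponent in (3) is

$$\kappa_*=\frac{1-\rho_*}{1+\rho_*}\in\Big(\frac13,\;0.45\Big). \tag{9}$$

For the next statement, put $\theta=\tau\sqrt{12V}/(V+6p\tau^2)$ for $0<\tau\le1/2$, and

$$J(v,\theta)=\int_0^\infty y\varphi(y)\Psi\Big(v+\frac y\theta\Big)dy=\varphi(0)\Psi(v)-\frac1{\sqrt{1+\theta^2}}\,\varphi\Big(\frac{\theta v}{\sqrt{1+\theta^2}}\Big)\Psi\Big(\frac v{\sqrt{1+\theta^2}}\Big).$$

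The second form follows by integration by parts.

**Theorem 3.** *For every $u\ge0$,*

$$P\Big(\max_{[0,1]}X>u\Big)=\Psi(u)+\frac L{2\pi}e^{-u^2/2}-\Delta(u), \tag{10}$$

*where*

$$\Delta(u)=2\varphi(u)\int_0^{1/2}\lambda\,J(u\sqrt g,\theta)\,d\tau. \tag{11}$$

*As $u\to\infty$,*

$$\Delta(u)\sim\frac4{\pi\kappa r^{3/2}}\,u^{-6}e^{-(1+\kappa)u^2/2}. \tag{12}$$

**Proof.** Put $\bar m=(m_0+m_1)/2$ and $Y=(m_1-m_0)/\sqrt{12\kappa}$. The variable $Y$ is standard normal and independent of $(\bar m,D)$. On the cell,

$$q(\tfrac12+\tau)=\bar m+\sqrt{12\kappa}\,Y\tau+pD,\qquad p=\tfrac34-3\tau^2.$$

Suppose that $Y>0$. Then the maximum of $X$ is attained on $[1/2,1]$. In the variable $z=\tau^2$ we have, on that half of the cell,

$$q-u\sqrt V=\bar m+\sqrt{12\kappa}\,Y\sqrt z+(\tfrac34-3z)D-u\sqrt{r+(\tfrac34-3z)^2}.$$

This function of $z$ is concave, so $\{X>u\}\cap[1/2,1]$ is an interval.

Let $U$ be the number of upcrossings of $u$ by $X$ in $(1/2,1)$. On $\{Y>0\}$ we therefore have, almost surely,

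$$1\Big\{\max_{[0,1]}X>u\Big\}=1\{X(1/2)>u\}+U.$$

Reflection about $1/2$ changes the sign of $Y$. Hence

$$P\Big(\max_{[0,1]}X>u\Big)=\Psi(u)+2EU-2E[U;\,Y<0]. \tag{13}$$

The weighted Rice formula [10, Chapter 6] states that, for bounded continuous $\psi$,

$$E[U\psi(Y)]=\varphi(u)\int_{1/2}^1E\big[X'(t)^+\psi(Y)\mid X(t)=u\big]\,dt.$$

By monotone convergence it also holds for $\psi=1_{(-\infty,0)}$.

By (7), the covariance determinant of $(q,q')$ is $12\kappa V+rp'^2=12gV$. Thus $\operatorname{Var}X'=\lambda^2$ and $2EU=Le^{-u^2/2}/(2\pi)$.

The variables $X$ and $X'/\lambda$ are orthonormal. Their covariances with $Y$ are

$$\alpha=\tau\sqrt{\frac{12\kappa}V},\qquad \beta=\frac{\alpha'}\lambda=\sqrt{\frac\kappa g}\;\frac{V+6p\tau^2}V.$$

The covariance determinant of $(q,q',Y)$ equals that of $(\bar m+pD,\,p'D)$, which is

$$36\tau^2(r-3\kappa-4\kappa^2)=144\kappa\tau^2.$$

So the conditional variance of $Y$ given $(X,X')$ is $\omega^2=12\kappa\tau^2/(gV)$. Since $\alpha/\omega=\sqrt g$ and $\omega/\beta=\theta$,

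$$P(Y<0\mid X=u,\ X'=\lambda y)=\Psi(u\sqrt g+y/\theta).$$

Substitution in Rice's formula and (13) proves (10) and (11).

To prove (12), write

$$J(v,\theta)=\theta^2\int_0^\infty z\varphi(\theta z)\Psi(v+z)\,dz.$$

The inequality $\Psi(v+z)\le v^{-1}\varphi(v)e^{-vz}$ gives $J\le\varphi(0)\theta^2\varphi(v)v^{-3}$. Rescaling $z$ by $v$ shows that the ratio of the two sides tends to $1$ when $v\to\infty$ with $\theta$ bounded.

Let $V_0=r+9/16$ be the maximum of $V$. Throughout the cell, $\theta\le C\tau$ and $g\ge\kappa+3r\tau^2/V_0$. As $\tau\to0$,

$$\lambda\to\sqrt{12\kappa/V_0},\qquad \theta^2\sim12\tau^2/V_0,\qquad g-\kappa\sim3r\tau^2/V_0.$$

Put $\tau=s/u$ in (11). Dominated convergence gives

$$\Delta(u)\sim\frac2{(2\pi)^{3/2}\kappa}\Big(\frac{12}{V_0}\Big)^{3/2}u^{-6}e^{-(1+\kappa)u^2/2}\int_0^\infty s^2e^{-3rs^2/(2V_0)}\,ds.$$

The integral equals $\sqrt{\pi/2}\,\big(V_0/(3r)\big)^{3/2}$, and (12) follows. ∎

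The function in (3) is

$$\mu(u)=\frac L\pi e^{-u^2/2}-2\Delta(u)=4\varphi(u)\int_0^{1/2}\lambda\int_0^\infty y\varphi(y)\,\Phi\Big(u\sqrt g+\frac y\theta\Big)dy\,d\tau.$$

The last form shows that, for $u\ge0$,

$$\frac L{2\pi}e^{-u^2/2}\le\mu(u)\le\frac L\pi e^{-u^2/2},\qquad |\mu'(u)|\le C(1+u)e^{-u^2/2}. \tag{14}$$

For an integer $\ell\ge1$ put $P_\ell(u)=P(\max_{[0,\ell]}|X|>u)$. The right side of (10) is $\Psi+\mu/2$. A union bound over cells and signs therefore gives

$$0\le P_\ell(u)-P_\ell(v)\le C\ell\,ue^{-u^2/2}(v-u),\qquad 1\le u\le v. \tag{15}$$

**Theorem 4.** *For $u\ge1$ we have $P_\ell(u)=2\Psi(u)+\ell\mu(u)-\varepsilon_\ell(u)$, where*

$$0\le\varepsilon_\ell(u)\le\varepsilon_{2\ell}(u)\le C\ell^3u^4e^{-(1+\kappa_*)u^2/2}.$$

*Moreover, as $\ell,u\to\infty$,*

$$\varepsilon_{2\ell}(u)-\varepsilon_\ell(u)\ge e^{-(1+\kappa_*+o(1))u^2/2}.$$

**Proof.** Call a closed cell or a node *positive* if $X$ exceeds $u$ somewhere on it. A positive run is a maximal string of positive cells of $[0,\ell]$ joined by positive nodes. The number of such runs is the number of positive cells minus the number of positive inner nodes.

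Define negative runs using $-X$, and let $R_\ell\le2\ell$ be the total number of runs. By Theorem 3, $ER_\ell=2\Psi+\ell\mu$. Hence $\varepsilon_\ell=E(R_\ell-1)^+$, which is nondecreasing in $\ell$.

If $R_\ell\ge2$, there are $s,t\in[0,\ell]$ for which one of the following holds:

1. $X(s)>u$ and $X(t)<-u$;
2. $|X(s)|>u$, $|X(t)|>u$, and a whole cell lies between $s$ and $t$.

This is clear unless two runs of the same sign, say positive, meet at a node $j$ with $X(j)\le u$. In that case we may assume $q'(j)\le0$, since the other case is its mirror image. We have $q(j)\le u\sqrt r$. On the other hand, $q>u\sqrt V\ge u\sqrt r$ somewhere in $(j,j+1]$. So the quadratic $q$ is convex on this cell and has its maximum at $j+1$. Thus $X(j+1)>u$, and the second alternative holds with $t=j+1$ and some $s\in[j-1,j]$.

By Theorem 2, in both alternatives some combination $\pm X(s)\pm X(t)$ with variance at most $2(1+\rho_*)$ exceeds $2u$. For each pair of cells, fix an orthonormal basis of the Gaussian space spanned by $q$ on these cells. It has at most six elements. By the Cauchy–Schwarz inequality, for some pair the sum of their squares exceeds $2u^2/(1+\rho_*)=(1+\kappa_*)u^2$. Therefore

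$$\varepsilon_\ell\le2\ell^3P\big(\chi_6^2>(1+\kappa_*)u^2\big),$$

which gives the upper bound.

For the lower bound, choose $s,t\in[2\ell-2,2\ell]$ with $\rho(s,t)=-\rho_*$. Consider the event

$$X(s)>u,\qquad -X(t)>u,\qquad |X(\ell)|\le u.$$

On it $R_{2\ell}\ge R_\ell+2$, so its probability is at most $\varepsilon_{2\ell}-\varepsilon_\ell$. The variables $X(s)$ and $-X(t)$ have correlation $\rho_*$. By (8), their correlations with $X(\ell)$ tend to zero. Integrating the joint density over $(u,u+1)^2\times(0,1)$ gives $\exp\{-(1+o(1))u^2/(1+\rho_*)\}$, as required. ∎

**Theorem 5.** *Relation (3) holds as $N\to\infty$, with $\kappa_*$ given by (9). Moreover, uniformly in $u$ and $\epsilon>0$,*

$$P(u<M_N\le u+\epsilon)=\tilde O(\epsilon+N^{-1}). \tag{16}$$

**Proof.** Put $\Lambda=(LN/\pi)e^{-u^2/2}$, and first consider the levels $u>0$ with

$$N^{-1}\le\Lambda\le4\log N. \tag{17}$$

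For them $u^2\asymp\log N$ and $e^{-u^2/2}=\tilde O(N^{-1})$.

Let $k=\lceil4\log N\rceil$, so that $|\sigma|^k\le N^{-5}$. Construct $\eta_n$ and $X$ from the same $Z_j$. Obtain $\tilde X$ from $X$ by deleting, on each $[i,i+1)$, the terms containing $Z_j$ with $|j-i|>k$.

Apply (6) to $q_N[Z]-q$. It bounds this difference and also the difference of the two standard deviations. Hence, on every cell of $[k,N-k)$,

$$E\sup|\eta_n(t/N)-X(t)|+E\sup|\tilde X(t)-X(t)|\le CN^{-5}.$$

By Markov's inequality, outside an event of probability $O(N^{-2})$ the three processes differ by at most $N^{-2}$ on all of $[k,N-k)$.

Put $\ell=2k$, $K=\lfloor N/\ell\rfloor-1$ and $I_i=[k+(i-1)\ell,\,k+i\ell)$. The blocks $I_1,\dots,I_K$ lie in $[k,N-k)$ and omit at most $2\ell$ cells of $[0,N]$. On any one cell, $\eta_n$ has unit variance and spans a space of dimension at most three. So $|\eta_n|$ exceeds $u$ on the omitted cells with probability at most $2\ell P(\chi_3^2>u^2)=\tilde O(N^{-1})$.

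For $v=u\pm N^{-2}$ define

$$\mathcal A_i=\Big\{\sup_{I_i}|\tilde X|>v\Big\},\qquad \mathcal D_i=\mathcal A_i\setminus\mathcal A_{i+1}.$$

The events $\mathcal A_i$ are stationary and 1-dependent. By (15) and Theorem 4,

$$P(\mathcal A_1)=\tilde O(N^{-1}),\qquad P(\mathcal D_1)=P_{2\ell}(u)-P_\ell(u)+O(N^{-2}).$$

The unions $\bigcup_{i\le K}\mathcal A_i$ and $\bigcup_{i\le K}\mathcal D_i$ differ only inside $\mathcal A_{K+1}$.

We use the Chen–Stein bound [11, Theorem 1]. For the 2-dependent events $\mathcal D_1,\dots,\mathcal D_K$ it reads

$$\Big|P\Big(\bigcap_i\mathcal D_i^c\Big)-e^{-\sum_iP(\mathcal D_i)}\Big|\le\sum_{|i-j|\le2}P(\mathcal D_i)P(\mathcal D_j)+\sum_{1\le|i-j|\le2}P(\mathcal D_i\cap\mathcal D_j).$$

Here $\mathcal D_i\cap\mathcal D_{i+1}$ is empty and $P(\mathcal D_i\cap\mathcal D_{i+2})\le P(\mathcal A_1)^2$. So the right side is at most $7KP(\mathcal A_1)^2=\tilde O(N^{-1})$. Using both choices of $v$, we obtain

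$$P(M_N\le u)=\exp\{-K(P_{2\ell}(u)-P_\ell(u))\}+\tilde O(N^{-1}). \tag{18}$$

By Theorem 4, the exponent equals

$$-N\mu(u)+K(\varepsilon_{2\ell}-\varepsilon_\ell)+\tilde O(N^{-1}).$$

The middle term is $\tilde O(N^{-\kappa_*})$ throughout (17). When $\Lambda=1$, it is at least $N^{-\kappa_*+o(1)}$, while $e^{-N\mu}\ge e^{-1}$. This proves (3) with the supremum restricted to (17).

At lower levels, $P(M_N\le u)$ and $e^{-N\mu(u)}$ are both $\tilde O(N^{-1})$. At higher levels, both are $1-\tilde O(N^{-1})$. These facts follow from (14), from (18) at the ends of the range, and from monotonicity of the distribution function. Thus (3) holds.

Finally, by (15), the exponent in (18) has Lipschitz constant $\tilde O(1)$ on the range (17). This proves (16). ∎

**Theorem 6.** *Relation (2) holds uniformly in $x\in\mathbb R$. In particular,*

$$\sup_x\Big|P\Big(\frac{M_N^2}2-\log\frac{LN}\pi\le x\Big)-e^{-e^{-x}}\Big|\sim C_1\Big(\frac{1+\kappa}e\Big)^{1+\kappa}\frac1{N^\kappa\log^3N}.$$

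*No other affine normalization of $M_N^2$ improves the order: for all sequences $a_N>0$ and $b_N$,*

$$\liminf_{N\to\infty}\;N^\kappa\log^3N\;\sup_x\big|P(a_NM_N^2-b_N\le x)-e^{-e^{-x}}\big|>0.$$

**Proof.** Put $e_N=N^{-\kappa}\log^{-3}N$ and $x=u^2/2-\log(LN/\pi)$, so that $\Lambda=e^{-x}$. Since $\kappa_*>1/3>\kappa$, Theorem 5 gives

$$P(M_N\le u)=e^{-\Lambda+2N\Delta(u)}+o(e_N).$$

By (12), uniformly in the range (17),

$$2N\Delta(u)=(C_1+o(1))\,\Lambda^{1+\kappa}\Big(\frac{2\log N}{u^2}\Big)^3e_N=o(1).$$

The factor $2\log N/u^2$ is bounded in this range, and it tends to $1$ uniformly for bounded $x$. Also $\Lambda^{1+\kappa}e^{-\Lambda}\to0$ as $|x|\to\infty$. This proves (2) in the range (17), and monotonicity extends it to all $x$. The function $\Lambda^{1+\kappa}e^{-\Lambda}$ is largest at $\Lambda=1+\kappa$, which gives the second assertion.

Suppose that the last assertion fails. Then, along a subsequence, the left side of (2) equals $\exp(-e^{-l_N(x)})+o(e_N)$ for some affine functions $l_N$. Apply the map $y\mapsto-\log(-\log y)$ at $x=-1,0,1$. At these three points,

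$$l_N(x)=x+(C_1e^{-\kappa x}+o(1))e_N.$$

The second difference of the left side is zero. That of the right side is positive for large $N$, a contradiction. ∎

It remains to return to the estimator. The reduction follows [1, Theorems 2 and 3]. We prove the version that is needed, so that its assumptions are explicit.

**Theorem 7.** *Let $f$ be positive and twice continuously differentiable on $[0,1]$, and let $N\asymp n^\delta$.*

1. *If $1/3\le\delta<1/(1+2\kappa)=0.811\ldots$, then Theorem 6 holds with $\xi_n$ in place of $M_N$.*
2. *If $1/3\le\delta<1/(1+2\kappa_*)$, in particular if $1/3\le\delta\le1/2$, then (3) holds with $\xi_n$ in place of $M_N$.*

**Proof.** Applying (6) to each coefficient of $q_N[Z]-q$ gives $|E_j(t)|\le C|\sigma|^{|t-j|}$. Since $\sum_jE_j=1$, it follows that $\sigma_N\ge1/C$.

Let $F$ be the distribution function of $f$. By the Komlós–Major–Tusnády theorem [12], the sample and a Wiener process $w$ can be constructed so that, with probability $1-O(1/n)$,

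$$\sup_x\big|\sqrt n\,(F_n(x)-F(x))-w(F(x))+F(x)w(1)\big|\le Cn^{-1/2}\log n.$$

Let $f_j$ be the mean of $f$ on $[jh,(j+1)h]$, and let $Z_j$ be the standardized increment of $w\circ F$ there. On the above event, $z_j=N(y_{j+1}-y_j)$ satisfies

$$\sqrt{nh}\,(z_j-f_j)=\sqrt{f_j}\,Z_j-\sqrt h\,f_jw(1)+O\big((nh)^{-1/2}\log n\big).$$

With probability $1-O(1/n)$, all the $|Z_j|$ and $|w(1)|$ are at most $C\sqrt{\log n}$. Also $f_j/f(x)=1+O\big(h(1+|Nx-j|)\big)$. Hence, uniformly in $x$,

$$\sqrt{nh}\,\frac{S_n'(x)-ES_n'(x)}{\sigma_N(x)\sqrt{f(x)}}=\eta_n(x)+\tilde O(\epsilon_n),\qquad \epsilon_n=h^{1/2}+(nh)^{-1/2}.$$

For the bias, Taylor's formula gives, with $t=Nx$,

$$ES_n'(x)-f(x)=hf'(x)\,d(t)+O(h^2),\qquad d(t)=\sum_jE_j(t)\big(j+\tfrac12\big)-t.$$

The spline $d$ has zero cell integrals and end values $\pm1/2$, so (6) applies. Since $nh^3=O(1)$, the standardized bias is $O(1)$ everywhere. It is $O(h)$ for $t\in[k,N-k]$, where $k=\lceil4\log N\rceil$.

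Put $u_0=\sqrt{2\log N}-1$. The proof of Theorem 5 shows that $P(M_N\le u_0)=\tilde O(N^{-1})$. For fixed $C$, the probability that $|\eta_n|$ exceeds $u_0-C$ on the $2k$ outer cells is at most

$$2kP\big(\chi_3^2>(u_0-C)^2\big)=N^{-1+o(1)}.$$

Take $C$ large. Outside these exceptional events, the maxima defining $\xi_n$ and $M_N$ are both attained with $t\in[k,N-k]$. They then differ by $\tilde O(\epsilon_n)$. By (16),

$$\sup_u|P(\xi_n\le u)-P(M_N\le u)|=\tilde O\big(N^{-1/2}+N^{-(1-\delta)/(2\delta)}\big).$$

Both exponents exceed $\kappa$ in the first case and $\kappa_*$ in the second. ∎

As an application, consider the confidence band $\{\xi_n\le u\}$ of fixed nominal level $\gamma\in(0,1)$, with $u$ chosen from $(LN/\pi)e^{-u^2/2}=-\log\gamma$. Under the first set of conditions in Theorem 7, its coverage is

$$\gamma+(C_1+o(1))\,\gamma\,|\log\gamma|^{1+\kappa}N^{-\kappa}\log^{-3}N.$$

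Under the second set, choosing $u$ from $N\mu(u)=-\log\gamma$ reduces the coverage error to $o(N^{-1/3})$.

The proofs also show where the error arises. The zeros of $\operatorname{Var}\eta_n'$ lie in cells whose removal costs only $\tilde O(N^{-1})$. Everything that involves more than one cell, including the jumps of $\eta_n''$ at the nodes, costs $N^{-\kappa_*+o(1)}$. The leading error comes from the part of the integral (11) with $\tau$ of order $1/u$. It is therefore produced at the midpoints of the cells, where the process is smooth and nondegenerate.

## References

[1] Muminov, M.S. and Soatov, Kh.S. (2015) On the Approximation of Maximum Deviation Spline Estimation of the Probability Density Gaussian Process. *Open Journal of Statistics*, **5**.

[2] Wahba, G. (1975) Interpolating Spline Methods for Density Estimation I. Equi-Spaced Knots. *Annals of Statistics*, **3**, 30-48.

[3] Muminov, M.S. (2010) On Approximating the Probability of a Large Excursion of a Nonstationary Gaussian Process. *Siberian Mathematical Journal*, **51**, 144-161.

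[4] Muminov, M.S. (2011, 2012) On a Limit Distribution of the Maximal Level of Empirical Distribution Density and the Regression Function. I, II. *Theory of Probability and Its Applications*, **55**, 509-517; **56**, 155-166.

[5] Konakov, V., Panov, V. and Piterbarg, V. (2020) Extremes of Gaussian Non-Stationary Processes and Maximal Deviation of Projection Density Estimates. arXiv:2005.11249.

[6] Kratz, M.F. and Rootzén, H. (1997) On the Rate of Convergence for Extremes of Mean Square Differentiable Stationary Normal Processes. *Journal of Applied Probability*, **34**, 908-923.

[7] Rootzén, H. (1983) The Rate of Convergence of Extremes of Stationary Normal Sequences. *Advances in Applied Probability*, **15**, 54-80.

[8] Azaïs, J.-M., Bardet, J.-M. and Wschebor, M. (2002) On the Tails of the Distribution of the Maximum of a Smooth Stationary Gaussian Process. *ESAIM: Probability and Statistics*, **6**, 177-184.

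[9] Taylor, J., Takemura, A. and Adler, R.J. (2005) Validity of the Expected Euler Characteristic Heuristic. *Annals of Probability*, **33**, 1362-1396.

[10] Azaïs, J.-M. and Wschebor, M. (2009) Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

[11] Arratia, R., Goldstein, L. and Gordon, L. (1989) Two Moments Suffice for Poisson Approximations: The Chen-Stein Method. *Annals of Probability*, **17**, 9-25.

[12] Komlós, J., Major, P. and Tusnády, G. (1975) An Approximation of Partial Sums of Independent RV's, and the Sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **32**, 111-131.
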